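\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\theoremstyle{remark}
\newtheorem{Conc}[Def]{Conclusion}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ran}{\mathcal{R}(T)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Regularization under stationary noise:\\ the Bakushinski{\u\i} veto and quasi-analyticity}}
\author{Claude}
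\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} An ill-posed equation is sampled at $n$ equidistant points, and the errors form a stationary sequence with a fixed but unknown distribution. We study when the solution can be recovered without knowing the noise level. For periodic deconvolution with decreasing singular values $s_j$, this is never possible under ergodicity alone and always possible under $\rho$-mixing. Under strong mixing, and likewise under absolute regularity, it is possible if and only if $\sum_j j^{-2}\log(1/s_j)=\infty$. Thus the Bakushinski{\u\i} veto holds for mildly ill-posed problems and fails for exponentially ill-posed ones. If the operator has analytic range, the exact data can even be recovered, up to an additive constant, with error $n^{-\kappa}$ for any $\kappa<1/2$. This holds for every strongly mixing noise, with no condition on the mixing rate or on moments.
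\end{quote}

\section{Introduction}

By a theorem of Bakushinski{\u\i} \cite{Bak}, an ill-posed problem with deterministic noise has no convergent regularization that ignores the noise level. Becker \cite{Bec} showed that for random noise the answer depends on the class of admitted distributions. The veto holds if the distribution may change arbitrarily with the noise level, and it fails in a regression model with Gaussian white noise. She asked on which side other classes lie.

\medskip
Several ways around the veto are known. Bauer and Rei{\ss} \cite{BR} average over Gaussian solutions. Kindermann and Neubauer \cite{KN} impose a quantitative condition on the noise, which is studied for independent random coefficients in \cite{KPP}. Harrach, Jahn and Potthast \cite{HJP} allow an unknown distribution, given independent repetitions, and Jahn \cite{Jahn} treats one observation with non-Gaussian white noise. In a single series of measurements, however, the errors are often dependent, and this is a well-known cause of failure of data driven rules \cite{Hart}. Work on inverse problems with dependent data, such as \cite{BKPS,CDT,Joh}, makes quantitative assumptions on the dependence. Such assumptions typically contain a bound for the noise level, so they do not decide whether one is needed.

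\medskip
We answer Becker's question for the standard qualitative classes of stationary errors: ergodic, strongly mixing, absolutely regular and $\rho$-mixing sequences. For the two middle classes the answer depends on the operator, and it is the more severely ill-posed problems that can be solved. Numerical differentiation admits no convergent purely data driven method. For the backward heat equation there is one, and on Sobolev balls it has the optimal rate of the Gaussian white noise model, however slowly the noise mixes. For deconvolution the boundary is the classical condition for quasi-analyticity. It has been observed before that severe ill-posedness can mask dependence in convergence rates \cite{BKPS,CDT}, and that an analytic range helps against impulsive noise \cite{KWH}. To our knowledge, the effect of quasi-analyticity on the existence of convergent methods is new.

\medskip
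Section \ref{sec:classic} introduces the relevant properties of the operator. Section \ref{sec:stat} describes the statistical model and constructs a statistic which concentrates at almost the rate $n^{-1/2}$ under every strongly mixing noise. The main results, theorems \ref{thm:main} and \ref{thm:rate}, are stated and proved in section \ref{sec:veto}.

\section{Classic inverse problems}\label{sec:classic}

\begin{Ass}
Throughout, $\HH$ is a real, separable, infinite-dimensional Hilbert space, and $T:\HH\to C[0,1]$ is linear, compact and injective, with range $\ran$.
\end{Ass}

The image of a closed ball under $T$ is then compact, in particular equicontinuous. Moreover $T$ turns weak convergence into uniform convergence. Since $T^{-1}$ is discontinuous, no map $R$ satisfies $R(y_k)\to x$ for all $x$ and all sequences $y_k\to Tx$. This is the classic veto \cite{Bak,EHN}. It makes no distinction between operators. For stationary noise it will matter how well the elements of the range can be localized. We write $|E|$ for the Lebesgue measure of $E$.

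\begin{Def}[Bumps and uniqueness]
We consider three properties of $T$.
\begin{itemize}
\item[(B)] For every $\eta\in(0,1)$ there is a continuous $g:\RR\to\RR$, vanishing outside $[0,\eta]$ and with $\max|g|=1$, such that $g(\cdot-u)|_{[0,1]}\in\ran$ for all $u\in[0,1-\eta]$.
\item[(U)] For some $\eta>0$, no nonzero $f\in\ran$ vanishes outside an interval of length $\eta$.
\item[(U$^+$)] For some $\eta>0$, every nonzero $f\in\ran$ satisfies $|\{f\ne0\}|>\eta$.
\end{itemize}
\end{Def}

Clearly (U$^+$) implies (U), and (U) excludes (B).

\begin{Ex}
Integration of any order $r>1/2$ on $L^2[0,1]$ has property (B), because its range contains $C_c^\infty(0,1)$. This covers numerical differentiation. If $\ran$ consists of real analytic functions, then (U$^+$) holds. This covers the backward heat equation and the finite Laplace transform.
\end{Ex}

\begin{Not}[Convolution operators]
By a convolution operator we mean $Tx=k*x$ on $\HH=L^2(\RR/\mathbb Z)$, where $k\in\HH$ and $s_j:=|\hat k(j)|>0$ for all $j\in\mathbb Z$. Its range consists of the real periodic functions with $\sum_j|\hat f(j)|^2/s_j^2<\infty$.
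\end{Not}

The following is classical harmonic analysis, see \cite{Koo}.

\begin{Prop}\label{prop:conv}
Every convolution operator satisfies either {\rm(B)} or {\rm(U)}. If $s_1\ge s_2\ge\dots$, it satisfies {\rm(B)} when
\begin{equation}\label{eq:log}
\sum_{j\ge1}\frac{\log(1/s_j)}{j^2}<\infty,
\end{equation}
and {\rm(U$^+$)} otherwise.
\end{Prop}

\begin{proof}
If (U) fails, the range contains nonzero functions supported in arbitrarily short arcs. It is invariant under rotations, so (B) follows.

Assume (\ref{eq:log}) and put $N_l=\lceil\log^+(1/s_{2^{l+1}})\rceil+l+1$. By Cauchy condensation, for given $\eta\in(0,1)$ there is $l_0$ with $\sum_{l\ge l_0}N_l2^{-l}\le\eta$. Let $\mu$ be the distribution of a sum of independent variables, of which $N_l$ are uniform on $[0,2^{-l}]$ for each $l\ge l_0$. Then $\mu$ is carried by $[0,\eta]$. For $l\ge l_0$ and $2^l\le|j|<2^{l+1}$ we have $|\hat\mu(j)|\le\pi^{-N_l}\le s_j|j|^{-3/2}$. Hence $\mu$ has a density in $\ran$, and (U) fails.

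For the other case we use Beurling's theorem \cite[chapter VII, \S B.5]{Koo}: if $f\in L^2(\RR/\mathbb Z)$ vanishes on a set of positive measure and the tails $t_N=\sum_{|j|\ge N}|\hat f(j)|^2$ satisfy $\sum_N N^{-2}\log(1/t_N)=\infty$, then $f=0$. For $f=Tx$ we have $t_N\le s_N^2\|x\|^2$. So (U$^+$) holds if (\ref{eq:log}) fails.
\end{proof}

\section{Statistical inverse problems}\label{sec:stat}

\subsection{Statistical setting}

\begin{Not}[Observation model]
We observe $Y=(Y_1,\dots,Y_n)$ with
\begin{equation}\label{eq:model}
Y_i=(Tx)(i/n)+\eps_i ,
\end{equation}
where $\eps=(\eps_i)_{i\in\mathbb Z}$ is a strictly stationary sequence whose distribution does not depend on $n$. When a function $f$ appears in place of a vector, we mean $(f(i/n))_{i\le n}$. The noise is called symmetric if $\eps$ and $-\eps$ have the same distribution.
\end{Not}

\begin{Def}[Noise classes \cite{Bra}]
Consider the past $(\eps_i)_{i\le0}$ and the future $(\eps_i)_{i\ge m}$.
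\begin{itemize}
\item $\alpha(m)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over past events $A$ and future events $B$.
\item $\beta(m)$ is the total variation distance between the joint distribution of past and future and the product of its marginals.
\item $\rho(m)$ is the maximal correlation of square-integrable functions of the past and of the future.
\end{itemize}
The sequence is strongly mixing, absolutely regular or $\rho$-mixing if $\alpha(m)$, $\beta(m)$ or $\rho(m)$ tends to zero. We denote by $\W_\alpha$, $\W_\beta$ and $\W_\rho$ the corresponding classes of distributions with $\EE|\eps_0|<\infty$ and $\EE\eps_0=0$, and by $\W_{\rm erg}$ the class of all ergodic ones with these two properties. Then
\[
\W_\beta\cup\W_\rho\subseteq\W_\alpha\subseteq\W_{\rm erg}.
\]
\end{Def}

\begin{Def}[Noise level]
Equip $\RR^n$ with the scalar product $n^{-1}\sum u_iv_i$ and let $T_nz=((Tz)(i/n))_{i\le n}$. The noise level is
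\[
\delta_n:=\EE\|T_n^*\eps\|=\EE\sup_{\|z\|\le1}\Big|\frac1n\sum_{i=1}^n\eps_i\,(Tz)(i/n)\Big| .
\]
\end{Def}

We have $\delta_n\to0$ for every distribution in $\W_{\rm erg}$. Indeed, the functions $Tz$ with $\|z\|\le1$ are uniformly close to step functions on one fixed partition, and the $L^1$ ergodic theorem applies on each step. For independent errors with finite variance, $\delta_n=O(n^{-1/2})$. In the classes above the sample size gives no such bound, compare remark \ref{rem:slow}.

\subsection{Purely data driven regularization}

\begin{Def}[Convergence and veto]
A purely data driven method is a sequence of measurable maps $R_n:\RR^n\to\HH$. It is convergent w.r.t.\ a class $\W$ if $\|R_n(Y)-x\|\to0$ in probability for every $x\in\HH$ and every distribution in $\W$. If there is no such method, we say that the veto holds for $\W$.
\end{Def}

In contrast to \cite{Bec}, a proof of the veto has to defeat a given method with one fixed noise distribution. The next statement shows that the noise level is the only missing information, and that nothing changes if we admit only parameter choices for Tikhonov regularization
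\[
x_{\gamma,n}:=(\gamma+T_n^*T_n)^{-1}T_n^*Y .
\]

\begin{Prop}
For every distribution in $\W_{\rm erg}$, the choice $\gamma=\sqrt{\delta_n}+1/n$ gives $x_{\gamma,n}\to x$ in probability. If the veto fails for $\W\subseteq\W_{\rm erg}$, then some method of the form $x_{\gamma(Y),n}$ is convergent w.r.t.\ $\W$.
\end{Prop}

\begin{proof}
By equicontinuity, $A_n=T_n^*T_n$ converges in norm to the operator $A$ given by $\langle Az,z'\rangle=\int_0^1Tz\,Tz'$. This operator is self-adjoint and injective, so its range is dense. The first assertion follows from
\[
\|x_{\gamma,n}-x\|\le\|x-A_nw\|+\gamma\|w\|+\|T_n^*\eps\|/\gamma ,\qquad w\in\HH .
\]
Given a convergent method $(R_n)$, let $\gamma(Y)$ minimize $\|x_{\gamma,n}-R_n(Y)\|$ over $\{1,\frac12,\dots,\frac1n\}$. For each $l\le n$ the error is at most $\|x_{1/l,n}-x\|+2\|R_n(Y)-x\|$. Now apply the displayed bound with $w$ and $l$ fixed suitably.
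\end{proof}

A constant in the data needs separate treatment. Let $\N:=\{z\in\HH: Tz\text{ is constant}\}$, a subspace of dimension at most one.

\begin{Lem}\label{lem:const}
Let $\W\subseteq\W_{\rm erg}$. Suppose that a purely data driven $\hat z_n$ satisfies $\dist(\hat z_n-x,\N)\to0$ in probability for all $x$ and all distributions in $\W$. Then the veto fails for $\W$.
\end{Lem}

\begin{proof}
We may assume that $\N$ is spanned by some $x_1$ with $Tx_1=1$. Denoting sample means by a bar, put $R_n(Y)=\hat z_n+\overline{(Y-T\hat z_n)}\,x_1$. If $d_n$ is the component of $\hat z_n-x$ orthogonal to $\N$, then $R_n(Y)-x=d_n+(\bar\eps-\overline{Td_n})x_1$. This tends to zero by the ergodic theorem.
\end{proof}

\subsection{Reduction of strongly mixing noise}

\begin{Rem}[\textbf{Main idea: a fixed number of blocks on every scale}]
Strong mixing gives no rate for an average of many terms. It does imply that a \emph{fixed} number $K$ of separated blocks are nearly independent, whatever their length. A trimmed mean of $K$ block statistics therefore reduces their spread by a factor of order $\sqrt K$, and this gain can be repeated on every scale. The construction resembles the remedian \cite{RB}. A linear counterpart under $\rho$-mixing is Ibragimov's theorem on the variance of partial sums \cite{Ibr}. Robust means of mixing data are also studied in \cite{LT}. Here we do not require the statistic to be centered at the expectation.
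\end{Rem}

\begin{Def}[Iterated midmean]\label{def:Phi}
Given $\kappa\in(0,1/2)$, fix a multiple $K$ of $4$ with $\theta:=64K^{-1/2}<K^{-\kappa}$. Let $\Phi_0$ be the identity on $\RR$ and
\[
\Phi_1(u):=\frac2K\sum_{i=K/4+1}^{3K/4}u_{(i)},\qquad
\Phi_{l+1}(u^1,\dots,u^K):=\Phi_1\big(\Phi_l(u^1),\dots,\Phi_l(u^K)\big),
\]
where $u_{(1)}\le\dots\le u_{(K)}$ are the ordered entries of $u\in\RR^K$, and $u^i\in\RR^{K^l}$.
\end{Def}

Each $\Phi_l$ is continuous, odd and nondecreasing in every argument, and it commutes with the addition of constants.

\begin{Prop}[Concentration inequality]\label{prop:conc}
There is $\nu=\nu(\kappa,K)>0$ with the following property. For every stationary strongly mixing sequence and all sufficiently large $L$ and $m$, there is a number $c=c(L,m)$ with
\begin{equation}\label{eq:conc}
\PP\Big(\big|\Phi_L(\eps_m,\eps_{2m},\dots,\eps_{K^Lm})-c\big|>K^{-\kappa L}\Big)\le2^{-\nu L}+128\,\alpha(m).
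\end{equation}
No moments are required. For $\rho$-mixing noise the last term can be omitted. For symmetric noise one can take $c=0$.
\end{Prop}

\begin{proof}
Note that $K>4096$, and let $m$ be so large that $\alpha(m)\le1/(2K)$. Put $V_l=\Phi_l(\eps_m,\dots,\eps_{K^lm})$. Then $V_{l+1}=\Phi_1(U_1,\dots,U_K)$, where the $U_i$ are distributed like $V_l$ and depend on successive ranges of indices at distance at least $m$. For a Borel set $A$ let $p(A)=\PP(V_l\in A)$, and let $\hat p(A)$ be the fraction of the $U_i$ in $A$. Then
\begin{equation}\label{eq:var}
\operatorname{Var}\hat p(A)\le p(A)(1-p(A))/K+\alpha(m)\le1/K .
\end{equation}
Suppose that $I=[b-w,b]$, $w>0$, satisfies $q:=\PP(V_l\notin I)\le1/8$. On the event $G=\{\hat p(\RR\setminus I)\le1/4\}$, all order statistics which enter $V_{l+1}$ lie in $I$. We can proceed in two ways.

\emph{Keeping the interval.} Chebyshev's inequality gives
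\begin{equation}\label{eq:keep}
\PP(V_{l+1}\notin I)\le\PP(G^c)\le64\big(q/K+\alpha(m)\big)\le\min\big\{\tfrac1{16},\ \tfrac q2+64\,\alpha(m)\big\}.
\end{equation}

\emph{Shrinking the interval.} Let $F$ and $\hat F$ be the distribution functions of $p$ and $\hat p$, and $\psi(t)=\min\{1,\max\{0,2t-\frac12\}\}$. Since $u=b-\int_I\mathbf 1\{u\le t\}\,dt$ for $u\in I$, we have
\[
V_{l+1}=b-\int_I\psi(\hat F(t))\,dt\qquad\text{on }G .
\]
Put $b'=b-\int_I\psi(F(t))\,dt$. The function $\psi$ is $2$-Lipschitz, so (\ref{eq:var}) yields $\EE[|V_{l+1}-b'|\mathbf 1_G]\le2w/\sqrt K$. By Markov's inequality and (\ref{eq:keep}),
\[
\PP\big(|V_{l+1}-b'|>32w/\sqrt K\big)\le\tfrac1{16}+\tfrac1{16}.
\]
So $V_{l+1}$ misses some interval of length $\theta w$ with probability at most $1/8$.

Choose $\nu\in(0,1)$ with $\theta^{1-\nu}<K^{-\kappa}$, and start from an interval of length $w_0$ that contains $\eps_0$ with probability at least $7/8$. Shrink it $L-\lceil\nu L\rceil$ times and then keep it $\lceil\nu L\rceil$ times. The final interval $I$ has length at most $w_0\theta^{(1-\nu)L-1}$, which is below $K^{-\kappa L}$ for large $L$. Iterating (\ref{eq:keep}) proves (\ref{eq:conc}) for every $c\in I$.

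Under $\rho$-mixing, $\operatorname{Var}\hat p(\RR\setminus I)\le q(1/K+\rho(m))$. For large $m$ each step of the second phase then halves $q$. For symmetric noise both $I$ and $-I$ have probability at least $7/8$. Hence they intersect, and $0\in I$.
\end{proof}

\begin{Not}[Window statistics]\label{not:window}
For $W=[t,t+h]\subseteq[0,1]$ let $m=\lceil\log n\rceil$, and let $L$ be the largest integer with $mK^L\le nh-1$. We always assume $n$ so large that $L\ge1$, and set
\[
\Psi_W(u):=\Phi_L\big((u_{\lceil nt\rceil+im})_{i=1,\dots,K^L}\big),\quad u\in\RR^n,\qquad r_n:=K^{-\kappa L},\qquad c_n:=c(L,m).
\]
By stationarity, (\ref{eq:conc}) bounds $\PP(|\Psi_W(\eps)-c_n|>r_n)$ for all windows of length $h$. The number $r_n$ is known, whereas $c_n$ is not.
\end{Not}

For continuous $f$, the difference $\Psi_W(u+f)-\Psi_W(u)$ lies between the minimum and the maximum of $f$ on $W$. Consequently
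\begin{equation}\label{eq:mvt}
\Psi_W(u+f)=\Psi_W(u)+f(t')\qquad\text{for some }t'\in W .
\end{equation}

\section{The Bakushinski{\u\i} veto for stationary noise}\label{sec:veto}

\begin{Thm}\label{thm:main}\hfill
\begin{enumerate}
\item If $T$ satisfies {\rm(B)}, the veto holds for $\W_\beta$, and hence for $\W_\alpha$ and $\W_{\rm erg}$.
\item The veto fails for $\W_\beta$ if $T$ satisfies {\rm(U)}, and for $\W_\alpha$ if $T$ satisfies {\rm(U$^+$)}. It fails for $\W_\rho$ for every $T$.
\item Let $T$ be a convolution operator. The veto always holds for $\W_{\rm erg}$. It holds for $\W_\beta$ if and only if $\ran$ contains nonzero functions supported in arbitrarily short arcs. If $s_1\ge s_2\ge\dots$, then for each of the classes $\W_\alpha$ and $\W_\beta$,
\[
\text{the veto holds}\quad\Longleftrightarrow\quad\sum_{j\ge1}\frac{\log(1/s_j)}{j^2}<\infty .
\]
\end{enumerate}
\end{Thm}

Under strong mixing, deconvolution is therefore impossible if $s_j$ decays like a power of $j$ or like $\exp(-j/\log^2j)$. It is possible if $s_j$ decays like $\exp(-j/\log j)$ or like $e^{-j}$. In the analytic case the dependence even costs almost nothing.

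\begin{Thm}\label{thm:rate}
Suppose that every function in $\ran$ is real analytic on $[0,1]$, and let $0<\kappa_0<1/2$. There is a purely data driven $\hat y_n\in C[0,1]$ with the following property. For every stationary strongly mixing noise there are numbers $c_n$ such that, for every bounded set $M\subset\HH$,
\[
\sup_{x\in M}\PP\big(\|\hat y_n-Tx-c_n\|_\infty>n^{-\kappa_0}\big)\to0 .
\]
No moments are required. For symmetric noise one can take $c_n=0$.
\end{Thm}

\begin{Rem}[Outline]
A method is misled if a part of the noise looks like $Th$ with large $\|h\|$. Ergodic noise can keep up such a pattern over the whole record. Mixing noise can do so only on short pieces, at random positions. We first show that this suffices under (B). We then construct two methods which exploit that it does not suffice under (U) and (U$^+$).
\end{Rem}

\subsection{Noise that imitates a solution}

Take a Poisson process $\Pi$ on $\RR$ with intensity $\lambda$, independent symmetric signs $\sigma_u$ for $u\in\Pi$, and a continuous $g:[0,\infty)\to[-1,1]$. Define the stationary symmetric process
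\[
\Gamma(t):=\sigma_{u(t)}\,g(t-u(t)),\qquad u(t):=\max\{u\in\Pi:u\le t\}.
\]

\begin{Lem}\label{lem:Gamma}\hfill
\begin{enumerate}
\item There is a copy $\Gamma'$ of $\Gamma$, independent of $(\Gamma(t))_{t\le0}$, such that for $\tau\ge0$ the two processes differ on $[\tau,\infty)$ with probability at most $e^{-\lambda\tau}$. If $g$ vanishes on $[\eta,\infty)$, this probability is also at most $2\lambda\eta$.
\item Let $T$ satisfy {\rm(B)} or be a convolution operator, and let $A\ge1$. One can choose $\lambda$ and $g$ such that, with probability at least $1-1/A$,
\[
\Gamma|_{[0,1]}=Th\quad\text{for some $h$ with }\|h\|\ge A .
\]
Under {\rm(B)} one can arrange that $g$ vanishes on $[\eta,\infty)$ with $2\lambda\eta\le1/A$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Obtain $\Gamma'$ by replacing the points and signs in $(-\infty,0]$ with an independent copy. The processes agree on $[\tau,\infty)$ if $\Pi$ meets $(0,\tau]$. In the second case they also agree there if neither configuration meets $[-\eta,0]$.

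(2) For a convolution operator take $\lambda=1/A$ and $g(t)=\cos2\pi jt$. With probability $e^{-1/A}$ there is no point in $[0,1]$. Then $\Gamma|_{[0,1]}$ is a shifted cosine and $\|h\|=1/(\sqrt2s_j)$, which exceeds $A$ for large $j$.

Under (B) choose $\lambda$ and $N$ such that $\Pi$ has between $1$ and $N$ points in $[0,1]$ with probability at least $1-1/(2A)$. For small $\eta$, except with probability $1/(2A)$, these points are more than $\eta$ apart and $\Pi$ misses $[-\eta,0]\cup[1-\eta,1]$. Take $g$ from (B). On the intersection of these events, $\Gamma|_{[0,1]}$ is a sum of disjoint bumps from $\ran$. It thus equals some $Th$ with $\|Th\|_\infty=1$ and $|\{Th\ne0\}|\le N\eta$. If $\|h\|<A$, equicontinuity gives $|Th|\ge1/2$ on an interval whose length depends only on $A$ and $T$. This is impossible for small $\eta$. Finally decrease $\eta$ until $2\lambda\eta\le1/A$.
\end{proof}

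We now superpose such processes on very different time scales. Diagonal constructions of this kind are familiar from estimation for ergodic processes, see \cite{AN}.

\begin{Prop}[Divergence]\label{prop:div}
Let $T$ satisfy {\rm(B)} or be a convolution operator. Let $(R_n)$ be convergent w.r.t.\ those distributions in $\W_\beta$ for which $\beta(m)$ decays exponentially. For every $x\in\HH$ and $a\in(0,1]$ there are a noise in $\W_{\rm erg}$ and $n_k\to\infty$ such that
\[
\|R_{n_k}(Y)-x\|\to\infty\quad\text{in probability}.
\]
This noise is the sum of standard Gaussian white noise and an independent symmetric sequence bounded by $a$. Under {\rm(B)} it can be chosen in $\W_\beta$.
\end{Prop}

\begin{proof}
Let $\eps^{(0)}$ consist of independent standard normal variables, and let $n_0=1$. In step $k\ge1$ put $a_k=a4^{-k}n_{k-1}^{-1/2}$. Take $\Gamma_k$ from lemma \ref{lem:Gamma} (2) with $A=2^k/a_k$, independent of everything before, and denote its parameters by $\lambda_k$ and, under (B), $\eta_k$. We will choose $n_k>n_{k-1}$ and set
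\[
\eps^{(k)}_i=\eps^{(k-1)}_i+a_k\Gamma_k(i/n_k).
\]
Replacing each $\Gamma_j$ by $\Gamma_j'$ produces a copy of the future that is independent of the past. By the coupling inequality, $\eps^{(k)}$ has $\beta(m)\le\sum_{j\le k}e^{-\lambda_jm/n_j}$. So the method converges under each $\eps^{(k)}$.

To choose $n_k$, consider the vectors $Y^{k,n}=Tx+a_k\Gamma_k+\eps^{(k-1)}\in\RR^n$ and condition on $\Gamma_k$. With probability at least $1-2^{-k}$, they are observations with noise $\eps^{(k-1)}$ of one fixed solution $x+a_kh$, where $\|a_kh\|\ge2^k$. The method converges to this solution. By Fatou's lemma we can choose $n_k$ with
\begin{equation}\label{eq:hump}
\PP\big(\|R_{n_k}(Y^{k,n_k})-x\|>2^{k-1}\big)\ge1-2^{1-k}.
\end{equation}

Let $\eps=\lim\eps^{(k)}$. For $n=n_k$, the vectors $Y=Tx+\eps$ and $Y^{k,n_k}$ are, given all $\Gamma_j$, Gaussian with identity covariance. Their means have Euclidean distance at most $\sqrt{n_k}\sum_{j>k}a_j\le4^{-k}$. So their distributions differ by at most $4^{-k}$ in total variation, and (\ref{eq:hump}) gives the divergence.

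The sequence $\eps$ is integrable and symmetric. Let $\xi_i$ collect $\eps^{(0)}_i$ and, for all $k$, the signed points of $\Pi_k$ in $((i-1)/n_k,i/n_k]$, shifted by $-i/n_k$. The $\xi_i$ are independent and identically distributed, and $\eps_i$ is a fixed function of $(\xi_i,\xi_{i-1},\dots)$. Hence $\eps$ is ergodic. Under (B) we have $2\lambda_k\eta_k\le2^{-k}$, and the same coupling gives
\[
\beta(m)\le\sum_{k\ge1}\min\{e^{-\lambda_km/n_k},2^{-k}\}\to0. \qedhere
\]
\end{proof}

\begin{Rem}[Slow noise levels]\label{rem:slow}
For an arbitrary $T$, build the same series from short nonnegative bumps, which need not lie in $\ran$. It belongs to $\W_\beta$ however fast the $n_k$ grow. Jensen's inequality gives $\delta_{n_k}\ge a_k\EE\|T_{n_k}^*\Gamma_k\|$, and for fixed $k$ the right side has a positive limit as $n_k\to\infty$. So the noise level obeys no rate on $\W_\beta$, even in the situation of theorem \ref{thm:rate}.
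\end{Rem}

\subsection{Absolutely regular noise}

\begin{Not}
Assume (U) with constant $\eta$ and fix an integer $D\ge\max\{2,1/\eta\}$. For $d=1,\dots,D$ let $I_d=[\frac{d-1}D,\frac dD]$ and $S_d=\{i\in\mathbb N:\frac{(d-1)n}D<i\le\frac{dn}D-\sqrt n\}$. Put
\[
|u|_{d,n}:=\max_S\Big|\frac1n\sum_{i\in S}u_i\Big|,\qquad|u|_n:=\max_d|u|_{d,n},
\]
where $S$ runs through the sets of consecutive integers in $S_d$. Let $\eps^*$ have independent blocks $(\eps_i^*)_{i\in S_d}$, each distributed like the corresponding block of $\eps$.
\end{Not}

By induction on the number of blocks, the distributions of $\eps$ and $\eps^*$ on $\bigcup S_d$ differ by at most $D\beta(\lfloor\sqrt n\rfloor)$ in total variation. For noise in $\W_{\rm erg}$, the ergodic theorem gives $|\eps|_n\to0$ almost surely. A continuous $f$ satisfies $|f|_n\le\|f\|_\infty$, and it vanishes on $I_d$ if $|f|_{d,n}\to0$ along a subsequence.

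\begin{Lem}\label{lem:anti}
Let $p>0$, and let $C\subset\ran$ be compact in $C[0,1]$ and contain no constant function. There are $\tau>0$ and $n_0$ such that, for all $n\ge n_0$ and every stationary sequence $\eps$,
\[
\PP\Big(\inf_{f\in C}|\eps^*-f|_n<\tau\Big)\le p .
\]
\end{Lem}

\begin{proof}
By compactness there is $b>0$ such that each $f\in C$ has oscillation at least $b$ on some $I_d$. This covers $C$ by $D$ compact sets, which we can treat separately. So assume that all $f\in C$ are nonconstant on one fixed $I_d$.

Suppose the claim is false. Then the probability exceeds $p$ along a sequence $n\to\infty$, with $\tau_n\to0$ and stationary distributions that may depend on $n$. By Fubini's theorem we can fix values $v_n$ of the blocks other than $d$ such that the probability with respect to block $d$ still exceeds $p$. The sets
\[
F_n=\{f\in C:|v_n-f|_{d',n}<\tau_n\text{ for all }d'\ne d\}
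\]
are nonempty. Passing to a subsequence, we find $f_n\in F_n$ converging uniformly to some $f\in C$. If $f'$ is a limit point of any other choice $f_n'\in F_n$, then $f-f'\in\ran$ vanishes outside $I_d$. So $f'=f$ by (U). Hence $F_n$ shrinks uniformly to $f$, and
\[
\PP(|\eps-f|_{d,n}\le\tau_n')>p\qquad\text{for some }\tau_n'\to0 .
\]

Fix an integer $N>1/p$. As $f$ is continuous and nonconstant on $I_d$, there are $N$ intervals $[t_l,t_l+h]$ in the interior of $I_d$ on which $f$ has pairwise different integrals $b_l$. By stationarity the $N$ variables
\[
\frac1n\sum_{i=1}^{\lfloor nh\rfloor}\eps_{\lfloor nt_l\rfloor+i},\qquad l=1,\dots,N,
\]
have the same distribution. The $l$-th lies within $o(1)$ of $b_l$ with probability greater than $p$. Thus one distribution gives mass greater than $p$ to each of $N$ disjoint intervals, a contradiction.
\end{proof}

The method below combines countably many tests with summable errors, in the spirit of \cite{DP}.

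\begin{Prop}\label{prop:beta}
Under {\rm(U)} the veto fails for $\W_\beta$.
\end{Prop}

\begin{proof}
Enumerate as $B_1,B_2,\dots$ the closed balls with positive rational radii and centers in a countable dense subset of $\HH$. Call $B_i$ and $B_j$ separated if $B_i-B_j$ does not meet $\N$. Let $C_i$ be the union of the sets $T(B_i-B_j)$ over all $j<i$ such that $B_j$ is separated from $B_i$. It is compact and contains no constant. Apply lemma \ref{lem:anti} to $C_i$ with $p=2^{-i}$. This gives $\tau_i$ and $n(i)\ge i$, which do not depend on the noise.

Accept $B_i$ if $n\ge n(i)$ and $|Y-Tz|_n<\tau_i$ for some $z\in B_i$. Only finitely many balls are accepted. Let $B_{\hat\imath}$ be the first one of smallest radius and $\hat z_n$ its center. If none is accepted, put $\hat\imath=1$.

Each fixed ball containing $x$ is accepted with probability tending to one, because $|\eps|_n\to0$. There are arbitrarily small such balls, so $\hat\imath\to\infty$ in probability. Now fix $B_j\ni x$ with radius $r$, and $i_0\ge j$. If a ball $B_i$ with $i>i_0$ is accepted and separated from $B_j$, then $|\eps-f|_n<\tau_i$ for some $f=T(z-x)\in C_i$. We replace $\eps$ by $\eps^*$ once, for the union of all these events, and obtain
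\[
\PP(B_{\hat\imath}\text{ is separated from }B_j)\le\PP(\hat\imath\le i_0)+\sum_{i>i_0}2^{-i}+D\beta(\lfloor\sqrt n\rfloor).
\]
Letting first $n$ and then $i_0$ tend to infinity shows that this probability tends to zero. If $B_j$ is accepted and not separated from $B_{\hat\imath}$, then $\dist(\hat z_n-x,\N)\le3r$. Since $r$ is arbitrarily small, lemma \ref{lem:const} applies.
\end{proof}

\subsection{Strongly mixing noise}

Strong mixing does not allow decoupling in total variation. We use instead a variant of the classic residual method, in which the residual is measured by window statistics and a fraction of the windows may be discarded.

\begin{Def}[The estimator]\label{def:est}
Fix $\kappa\in(0,1/2)$ and $\eta\in[0,1/3)$. Divide $[0,1]$ into $J=\lceil\log^2n\rceil$ closed windows $W_j$ of equal length. In notation \ref{not:window} we then have $K^L=n^{1-o(1)}$ and $r_n=n^{-\kappa+o(1)}$. Call $(z,c)\in\HH\times\RR$ admissible if
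\[
|\Psi_{W_j}(Y-Tz)-c|\le2r_n\quad\text{for all but at most $\eta J$ indices $j$}.
\]
Consider the admissible pairs in a fixed dense sequence of $\HH\times\RR$. Let $(\hat z_n,\hat c_n)$ be the first one for which $\|z\|$ is within $1/n$ of the infimum over these pairs, and let it be $(0,0)$ if there is none. Put $\hat y_n:=T\hat z_n+\hat c_n$.
\end{Def}

Write $x^\circ$ for the component of $x$ orthogonal to $\N$.

\begin{Lem}\label{lem:good}
Let the noise be strongly mixing and $\eta>0$, or let it be $\rho$-mixing and $\eta=0$. There are events $\Omega_n$, depending only on the noise, with $\PP(\Omega_n)\to1$, on which the following holds for every $x$:
\begin{enumerate}
\item $\|\hat z_n\|\le\|x^\circ\|+1/n$.
\item At least $(1-2\eta)J$ windows contain a point at which $e_n:=Tx+c_n-\hat y_n$ has modulus at most $3r_n$.
\end{enumerate}
\end{Lem}

\begin{proof}
Call $W_j$ good if $|\Psi_{W_j}(\eps)-c_n|\le r_n$, and let $\Omega_n$ be the event that at most $\eta J$ windows are not good. By proposition \ref{prop:conc} and Markov's inequality, $\PP(\Omega_n^c)$ is at most $(2^{-\nu L}+128\alpha(m))/\eta$ in the first case and at most $J2^{-\nu L}$ in the second. Both bounds tend to zero.

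Write $Tx=Tx^\circ+b$ with $b\in\RR$. By (\ref{eq:mvt}), on $\Omega_n$ all pairs with $\|T(z-x^\circ)\|_\infty+|c-c_n-b|\le r_n$ are admissible. This proves (1). At least $(1-2\eta)J$ good windows satisfy the admissibility inequality for $(\hat z_n,\hat c_n)$. For these, $|\Psi_{W_j}(\eps+e_n)-\Psi_{W_j}(\eps)|\le3r_n$, and (\ref{eq:mvt}) gives (2).
\end{proof}

\begin{Prop}\label{prop:alpha}
The veto fails for $\W_\rho$. Under {\rm(U$^+$)} it fails for $\W_\alpha$.
\end{Prop}

\begin{proof}
For $\W_\rho$ take $\eta=0$. For $\W_\alpha$ we first extend (U$^+$), valid with a constant $\eta_0$, to the space $V=\ran+\RR$. Suppose that $f_1,f_2\in V$ both satisfy $|\{f_i\ne0\}|\le\eta_0/2$. Some nontrivial linear combination of them lies in $\ran$, and it is zero by (U$^+$). So all such functions are multiples of a single continuous function. We can therefore choose $\eta\in(0,1/3)$ such that
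\begin{equation}\label{eq:V}
f\in V,\quad|\{f\ne0\}|\le2\eta\quad\Longrightarrow\quad f=0 .
\end{equation}
For $\eta=0$ this implication holds for every $T$.

By lemma \ref{lem:const} it suffices to show that $\hat z_n\to x^\circ$ uniformly on $\Omega_n$. Take any subsequence, and one sample point in each of its events $\Omega_n$. By lemma \ref{lem:good}, both $\hat z_n$ and $c_n-\hat c_n$ are bounded. Along a further subsequence, $\hat z_n$ converges weakly to some $z$, and $e_n$ converges uniformly to $e=T(x-z)+b\in V$ for some $b\in\RR$.

Let $\tau>0$. Since $e$ is uniformly continuous, lemma \ref{lem:good} (2) shows that for large $n$ we have $|e|\le\tau$ throughout at least $(1-2\eta)J$ windows. Hence $|\{e\ne0\}|\le2\eta$, and $e=0$ by (\ref{eq:V}). Thus $z\in x+\N$ and $\|z\|\le\limsup\|\hat z_n\|\le\|x^\circ\|$. It follows that $z=x^\circ$ and that the convergence is strong.
\end{proof}

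\subsection{Proofs of the theorems and convergence rates}

\begin{proof}[Proof of theorem \ref{thm:main}]
Statement (1) and the assertion about $\W_{\rm erg}$ in (3) follow from proposition \ref{prop:div}. Statement (2) consists of propositions \ref{prop:beta} and \ref{prop:alpha}. The rest of (3) follows from (1), (2) and proposition \ref{prop:conv}.
\end{proof}

For the second theorem we need the Remez inequality \cite[theorem 5.1.1]{BE} in the following form. If a real polynomial $P$ of degree at most $k$ satisfies $|P|\le r$ on a subset of $[0,1]$ of measure at least $1-s$, where $0<s<1$, then
\begin{equation}\label{eq:remez}
\|P\|_\infty\le r\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^k .
\end{equation}
We pass from points to sets by counting level crossings, as in \cite{Yom}.

\begin{proof}[Proof of theorem \ref{thm:rate}]
Let $E_k(f)$ be the uniform distance of $f$ from the polynomials of degree at most $k$. For analytic $f$ it decays geometrically, by Bernstein's theorem. So the closed, convex and symmetric sets $\{z:E_k(Tz)\le Ne^{-k/N}\text{ for all }k\}$, $N\in\mathbb N$, cover $\HH$. By Baire's theorem there are $N$ and $C_0$, depending only on $T$, with
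\[
E_k(Tz)\le C_0e^{-k/N}\|z\|\qquad\text{for all $k$ and $z$}.
\]
Choose $\kappa\in(\kappa_0,1/2)$. Then choose $\eta\in(0,1/3)$ so small that $\Lambda=(1+\sqrt{3\eta})/(1-\sqrt{3\eta})$ satisfies $N\log\Lambda<\kappa-\kappa_0$. We use definition \ref{def:est} with these parameters and work on $\Omega_n$.

Put $k=\lceil N\log n\rceil$. Since $e_n$ differs from $T(x-\hat z_n)$ by a constant, there is a polynomial $P$ of degree at most $k$ with
\[
\|e_n-P\|_\infty\le C_0(2\|x\|+1)/n\le r_n
\]
for large $n$, uniformly in $x\in M$. At least $(1-2\eta)J$ windows contain a point with $|P|\le4r_n$. If $P$ is constant, this bound holds everywhere. Otherwise the equation $|P|=4r_n$ has at most $2k$ solutions, which meet at most $4k$ windows, and the bound holds throughout each of the remaining ones. In both cases
\[
|\{t\in[0,1]:|P(t)|\le4r_n\}|\ge1-2\eta-4k/J\ge1-3\eta
\]
for large $n$. By (\ref{eq:remez}),
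\[
\|e_n\|_\infty\le5r_n\Lambda^k=n^{-\kappa+N\log\Lambda+o(1)}\le n^{-\kappa_0}
\]
eventually. The statement on symmetric noise comes from proposition \ref{prop:conc}.
\end{proof}

\begin{Conc}[Comparison with white noise]
Suppose that the noise is symmetric. With probability tending to one, $\hat y_n$ is then an observation in the classic sense, with the \emph{known} noise level $n^{-\kappa_0}$. Any classic method, such as the discrepancy principle, can be applied to it.

The exponent cannot be improved beyond $1/2$. Let $M$ be bounded, convex and symmetric, and
\[
\omega(\delta):=\sup\{\|z\|:z\in M,\ \|Tz\|_\infty\le\delta\}.
\]
For $x\in M$, any $\tilde x\in M$ with $\|T\tilde x-\hat y_n\|_\infty\le2n^{-\kappa_0}$ satisfies, with probability tending to one,
\[
\|\tilde x-x\|\le3\,\omega(n^{-\kappa_0})\le3n^{1/2-\kappa_0}\,\omega(n^{-1/2}).
\]
Here we used $(\tilde x-x)/2\in M$ and $\omega(t\delta)\le t\omega(\delta)$ for $t\ge1$. Conversely, take independent standard normal errors and $z\in M$ with $\|Tz\|_\infty\le n^{-1/2}$. The mean vectors for $z$ and $-z$ have Euclidean distance at most $2$. So every method has error at least $\|z\|$, with probability greater than $0.15$, for one of these two solutions. Thus the unknown dependence costs at most an arbitrarily small power of $n$. If $\omega(\delta)$ is comparable to a power of $\log(1/\delta)$, it costs only a constant factor.
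\end{Conc}

\begin{Ex}[Backward heat equation]
Let $Tx=\sum_je^{-\pi^2j^2}\langle x,\phi_j\rangle\phi_j$ with $\phi_j(t)=\sqrt2\sin\pi jt$. Since $(Tx)(0)=0$, passing to $\hat y_n-\hat y_n(0)$ removes $c_n$ without any symmetry. Spectral cut-off at an index $j\sim\sqrt{\kappa_0\log n}/(2\pi)$ then has error $O((\log n)^{-s/2})$ on the set $\sum j^{2s}\langle x,\phi_j\rangle^2\le1$, for all $s>0$, with probability tending to one. Testing with $z=j^{-s}\phi_j$ shows that $\omega(n^{-1/2})$ is at least of this order. Hence the optimal white noise rate is attained under every stationary strongly mixing noise, even one without an expectation.
\end{Ex}

Where the veto holds, it concerns convergence in norm. At a fixed point, numerical differentiation remains possible, with an exponent arbitrarily close to the optimal one for independent Gaussian errors \cite{Sto}.

\begin{Prop}[Differentiation at a point]
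Let $1\le l<s$ be integers, $t_0\in[0,1]$ and $0<\kappa<1/2$. From $Y_i=f(i/n)+\eps_i$ one can estimate $f^{(l)}(t_0)$ such that, for every $f\in C^s[0,1]$ and every stationary strongly mixing noise, the error is at most $n^{-(2\kappa s-l)/(2s+1)+o(1)}$ with probability tending to one.
\end{Prop}

\begin{proof}
Let $h=n^{-1/(2s+1)}$. Divide a subinterval of $[0,1]$ of length $(2s-1)h$ containing $t_0$ into windows of length $h$, and keep the $s$ odd ones. Then $r_n=h^{2\kappa s+o(1)}$. On this interval $f$ differs by $O(h^s)=o(r_n)$ from its Taylor polynomial $P_0$ of degree $s-1$ at $t_0$. Let $\hat P$ be the first rational polynomial of degree less than $s$, in a fixed enumeration, with $|\Psi_W(Y-\hat P)|\le2r_n$ on all $s$ windows, and zero if there is none.

With probability tending to one, $|\Psi_W(\eps)-c_n|\le r_n$ on all these windows. Then the polynomials near $P_0+c_n$ qualify. By (\ref{eq:mvt}) we have $|\hat P-P_0-c_n|\le4r_n$ at $s$ points with mutual distances at least $h$. Lagrange interpolation gives $|\hat P^{(l)}(t_0)-f^{(l)}(t_0)|\le C_sr_nh^{-l}$.
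\end{proof}

\section{Conclusion}

For stationary noise, the need for a noise level is decided jointly by the dependence of the errors and by the range of the operator. Ergodicity is too weak for every periodic deconvolution problem, and $\rho$-mixing is enough for every operator. For strong mixing and absolute regularity the decisive question is whether exact data can be localized. For deconvolution with decreasing singular values, it is answered by the sum (\ref{eq:log}).

\medskip
Some questions remain. Under strong mixing we have not decided the case of irregular convolution kernels which satisfy (U) but not (U$^+$). Operators without translation invariance may satisfy neither (B) nor (U). All our convergence statements are in probability. Finally, the methods were designed to prove existence, and the constant $K$ in definition \ref{def:Phi} is far too large for applications. It would be useful to have a practical algorithm with the guarantee of theorem \ref{thm:rate}.

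\end{document}
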